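# Fixing and aggregating credences without assuming a divergence

Claude

*Autonomous unpublished manuscript*

Elena and Farid are agronomists. We ask them whether next year's harvest will be poor, middling or good, and they give these credences:

| | Poor | Middling | Good |
|---|---|---|---|
| Elena | 0.6 | 0.3 | 0.3 |
| Farid | 0.1 | 0.2 | 0.2 |

They disagree, and neither is coherent. The usual advice is to choose a divergence and report the coherent credences that lie closest to theirs. Squared Euclidean distance (SED) gives $(0.4,0.3,0.3)$. Generalized Kullback–Leibler divergence (GKL) gives $(\frac13,\frac13,\frac13)$.

Pettigrew (2019) suggests a way to constrain the choice. We might fix the experts and then aggregate them, aggregate and then fix, or do both at once, and his *No Dilemmas argument* asks that these routes agree. His theorems then match divergences with pooling methods. But they begin with a good deal already granted. We are to minimize something; it is to be a sum over propositions; it is to be averaged over agents; and it is to be a Bregman divergence. The last assumption is supported by a prior theory of accuracy.

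In this paper, I show that all of these assumptions can be derived. I state six principles about how a repair should respond to the logical relations between propositions. None mentions a divergence, a score or a ranking of credence functions. A method satisfies them if and only if it minimizes an additive Bregman divergence from coherence. That divergence is unique up to scale. So the method itself determines a pooling rule and a strictly proper measure of accuracy.

Section 1 treats fixing and aggregating as one problem. Section 2 states five of the principles, and section 3 states the sixth, a general form of No Dilemmas. Section 4 contains the results. Theorem 1 says that the first five principles characterize the minimization of an additive, strictly convex divergence. Theorem 2 says that the sixth singles out the Bregman divergences. The remaining results concern accuracy, the direction in which distance is measured, and the choice between SED and GKL. Section 5 discusses what this shows and compares it with earlier work, above all that of Csiszár (1991). Section 6 concludes, and the proofs are in the Appendix.

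## 1 Fixing and aggregating as a single problem

An *agenda* is a finite list $X_1,\dots,X_m$ of contingent propositions. They need not form a partition, and repetitions are allowed. I identify the agenda with the set $V\subseteq\{0,1\}^m$ of its possible truth-value assignments. Every nonempty $V$ on which no coordinate is constant arises in this way. The *coherent* credence functions are the points of the convex hull $\operatorname{conv}V$.

A *method* assigns to each agenda $V$ and each $c\in(0,1)^m$ a coherent credence function $\mathrm{Fix}(V,c)$. Inputs lie strictly between 0 and 1, so that GKL is well behaved. Outputs may be 0 or 1.

Following Osherson and Vardi (2006), we can treat a group as a single incoherent agent. If $n$ agents have credence functions $c_1,\dots,c_n$ on $V$, we list each proposition $n$ times, enter all of their credences, and fix the result. Coherence gives all copies of a proposition the same credence. So we obtain a single coherent credence function on $V$, which I call
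$$\mathrm{Joint}(V;c_1,\dots,c_n).$$
We can also settle the disagreements while ignoring the logical relations between the propositions:
$$\mathrm{Agg}(c_1,\dots,c_n)=\mathrm{Joint}(\{0,1\}^m;c_1,\dots,c_n).$$
Thus one method supplies a way of fixing, a way of pooling, and a way of doing both together. Agents can be given unequal rational weights by repeating them.

## 2 Five principles

The first two principles say that we should not repair what is not broken, and that the order of the list is irrelevant.

> **Conservatism.** If $c$ is coherent, then $\mathrm{Fix}(V,c)=c$.

> **Neutrality.** Permuting the entries of the agenda, together with their credences, permutes the output in the same way.

Next, suppose the agenda consists of two logically independent parts. Then it should not matter whether we fix them together or apart.

> **Separability.** $\mathrm{Fix}(V\times W,(c,c'))=(\mathrm{Fix}(V,c),\mathrm{Fix}(W,c'))$.

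Suppose we complete a repair and then notice a logical relation that we had overlooked. If our answer already respects it, we have no reason to start again.

> **Stability.** If $W\subseteq V$ are agendas and $\mathrm{Fix}(V,c)\in\operatorname{conv}W$, then $\mathrm{Fix}(W,c)=\mathrm{Fix}(V,c)$.

Finally, a fixed body of opinion should not be able to hold out against arbitrarily many others. For a nonempty set $S$ of entries, let $V_S$ and $c_S$ be the restrictions to $S$. Let $V^{S,n}$ and $c^{S,n}$ result from listing each entry in $S$, with its credence, $n$ times, and each other entry once.

> **Weight of Numbers.** As $n\to\infty$, the credences that $\mathrm{Fix}(V^{S,n},c^{S,n})$ gives to the entries in $S$ converge to $\mathrm{Fix}(V_S,c_S)$.

Call a method *standard* if it satisfies these five principles. We do not assume that the output varies continuously, or even measurably, with the input.

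## 3 Fixing in stages

Suppose we take some logical relations into account, make a repair, and then take the rest into account and repair again. If this differs from making a single repair, we face the sort of dilemma that Pettigrew describes.

Call a coherent credence function *open-minded* on $V$ if it comes from a distribution that gives every member of $V$ positive probability. Equivalently, it lies in the relative interior of $\operatorname{conv}V$.

> **No Dilemmas.** If $W\subseteq V$ are agendas and $\mathrm{Fix}(V,c)$ is open-minded on $V$, then
> $$\mathrm{Fix}(W,\mathrm{Fix}(V,c))=\mathrm{Fix}(W,c).$$

We will see in section 4.3 that the proviso cannot be removed.

A group's list involves two kinds of logical relation: those within one agent's entries, and the equivalences between different agents' entries. We can attend to either kind first. So, for standard methods, No Dilemmas has two special cases.

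> **Pool First.** $\mathrm{Joint}(V;c_1,\dots,c_n)=\mathrm{Fix}(V,\mathrm{Agg}(c_1,\dots,c_n))$.

> **Fix First.** If each $p_k=\mathrm{Fix}(V,c_k)$ is open-minded, then $\mathrm{Joint}(V;c_1,\dots,c_n)=\mathrm{Joint}(V;p_1,\dots,p_n)$.

The first needs no proviso because, by Theorem 1 below, each pooled credence lies between the least and the greatest of the agents' credences. In the second, we combine the fixed agents by $\mathrm{Joint}$, since $\mathrm{Agg}$ need not preserve coherence.

## 4 The main results

### 4.1 Minimizing a divergence

A *convex additive divergence* is a function
$$\mathfrak D(x,c)=\sum_{j=1}^m d(x_j,c_j),\qquad d:[0,1]\times(0,1)\to[0,\infty],$$
where $d(a,a)=0$ and each $d(\cdot,a)$ is continuous on $[0,1]$ and finite and strictly convex on $(0,1)$. The same $d$ is used for every agenda. A method *minimizes* $\mathfrak D$ if, for all $V$ and $c$,
$$\mathrm{Fix}(V,c)=\operatorname*{arg\,min}_{x\in\operatorname{conv}V}\mathfrak D(x,c).$$
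The minimizer exists by compactness and is unique by strict convexity.

**Theorem 1.** *A method is standard if and only if it minimizes a convex additive divergence. The divergence is unique up to multiplication by a positive constant.*

For such a method, $\mathrm{Joint}(V;c_1,\dots,c_n)$ minimizes $\sum_k\mathfrak D(x,c_k)$ among the coherent $x$. This is the Weighted Coherent Approximation Principle of Pettigrew (2019), with equal weights. So the five principles deliver the sum over agents along with the sum over propositions.

Weight of Numbers cannot be omitted. Consider the method that makes the largest change to a credence as small as possible, then the second largest, and so on. It satisfies the other four principles. But if one agent gives a proposition credence 0.1 and any number of others give it 0.9, this method returns 0.5.

### 4.2 Bregman divergences and accuracy

Let $\varphi:(0,1)\to\mathbb R$ be strictly convex and continuously differentiable. The *additive Bregman divergence* that it generates has
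$$d(x,a)=\varphi(x)-\varphi(a)-\varphi'(a)(x-a),$$
extended to $x=0,1$ by taking limits. We get SED from $\varphi(x)=x^2$ and GKL from $\varphi(x)=x\log x-x$.

**Theorem 2.** *A method is standard and satisfies No Dilemmas if and only if it minimizes an additive Bregman divergence. In that case,*
$$\mathrm{Agg}(c_1,\dots,c_n)_j=(\varphi')^{-1}\Big(\frac1n\sum_{k=1}^n\varphi'(c_{kj})\Big).$$

The generator also determines a measure of the inaccuracy of $x$ at the world $v$:
$$\mathfrak I(v,x)=-\sum_j\big[\varphi(x_j)+\varphi'(x_j)(v_j-x_j)\big].$$
We extend this by continuity to any endpoint near which $\varphi'$ is bounded. It is additive, continuous and strictly proper. Conversely, every continuous strictly proper scoring rule for credences in $(0,1)$ has this form (Savage 1971).

**Corollary 3.** *Suppose a method is standard and satisfies No Dilemmas, and let $\mathfrak I$ be the inaccuracy measure that it determines. Then $\mathrm{Fix}(V,c)$ is the unique $x$ that maximizes the guaranteed gain in accuracy,*
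$$\min_{v\in V}\big[\mathfrak I(v,c)-\mathfrak I(v,x)\big].$$
*That gain is positive whenever $c$ is incoherent.*

Applied to a group's list, this says that the output is at least as accurate at every world as the members are on average. These properties of Bregman projections are known (Predd et al. 2009; see also Neyman and Roughgarden 2021). The corollary adds that any method obeying the six principles has them.

### 4.3 Distance from coherence and distance to coherence

Theorem 2 puts the coherent credence function in the first argument of the divergence. In Pettigrew's terms, we minimize distance *from* coherence. The next result identifies which part of No Dilemmas is responsible.

**Theorem 4.** *Suppose a standard method is continuous in $c$.*

*(i) It satisfies Pool First if and only if its divergence has the form*
$$d(x,a)=\int_a^x w(t)\,\big(g(t)-g(a)\big)\,dt,$$
*where $g$ is continuous and strictly increasing and $w$ is continuous and positive.*

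*(ii) If it satisfies Pool First, and also satisfies Fix First for two agents on a three-cell partition, then $w$ is constant. So it minimizes an additive Bregman divergence.*

The divergences in (i) are the convex members of a known family, the rho-tau divergences (Zhang 2004). Both directions appear there. Distance from coherence has $w=1$ and $g=\varphi'$. Distance to coherence, when it is strictly convex, has $w=\varphi''$ and $g(t)=t$. Thus Pool First permits either direction, and Fix First selects one.

We can now see why No Dilemmas needs its proviso. Take any method given by Theorem 2. Suppose $X_1$ entails $X_2$, and two agents have credences $(a,b)$ and $(b,a)$, with $a>b$. Let $e=\mathrm{Agg}(a,b)$. Treating the agents jointly gives $(e,e)$. Fixing them first gives $(e,e)$ and $(b,a)$, and these combine to give $(\mathrm{Agg}(e,b),\mathrm{Agg}(e,a))\neq(e,e)$. So no standard method satisfies the unrestricted principle.

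### 4.4 SED and GKL

Each of the two familiar divergences now requires just one more principle.

> **Coherence Preservation.** If two agents are coherent on a three-cell partition, so is the result of applying $\mathrm{Agg}$ to them.

> **Conditionalization.** If an agent is coherent on a three-cell partition and one cell is eliminated, then fixing her other two credences on the remaining partition gives her conditional credences.

**Theorem 5.** *Among the standard methods that satisfy No Dilemmas:*

*(i) exactly one satisfies Coherence Preservation, namely the one that minimizes SED;*

*(ii) exactly one satisfies Conditionalization, namely the one that minimizes GKL.*

The first pools linearly, and is the least-squares method of Osherson and Vardi (2006). The second takes geometric means, and on a partition its joint output is the geometric pool.

## 5 The philosophical significance of the results

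### 5.1 Minimal mutilation

Work on incoherent credences usually begins by choosing a measure of change (Osherson and Vardi 2006; De Bona and Staffel 2017). Hess and Levine (2024), for instance, postulate essentially the convex additive divergences, on lists with repetitions. One might doubt that there is any such quantity as the total amount by which a body of opinion has changed. Theorem 1 answers that doubt as representation theorems for utility answer the corresponding doubt about desire. Anyone who repairs credences in accordance with the five principles acts as if there were such a quantity, and her repairs determine it up to a choice of unit.

### 5.2 The No Dilemmas argument

In Pettigrew's hands, the No Dilemmas argument carries a preference for a pooling method over to a preference for a Bregman divergence, and conversely. The restriction to Bregman divergences and the choice of direction are argued for separately, on grounds of accuracy. Theorems 2 and 4 show that, given the five principles, No Dilemmas settles both matters.

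The argument can therefore run from repair to accuracy. Someone who has never thought about epistemic value, but who obeys the six principles, maximizes guaranteed accuracy gain under an additive strictly proper score. This is not a new argument for probabilism, since we required coherent outputs from the start. It is an independent reason to regard those scores as the natural ones.

### 5.3 Earlier characterizations

The closest precedent is Csiszár (1991), who works in the tradition of Shore and Johnson (1980) and Paris and Vencovská (1990). He derives additive distances, and then Bregman divergences, from axioms for selecting a solution to a system of linear equations. Stability, Separability and No Dilemmas are counterparts of his consistency, locality and transitivity, and the idea that transitivity leads to Bregman divergences is his.

His theorems do not apply to our problem. They require a rule defined for equations with arbitrary real coefficients, and they assume that it varies continuously with the constraints. Logic supplies only finitely many constraint sets in each dimension, so there is nothing to vary. Those sets also involve inequalities, which his do not. Theorem 1 shows that the logical constraints nonetheless suffice, and its divergences need not be differentiable. The proof uses replication arguments of the kind found in the theory of fair division (Lensberg 1987; Young 1987). Weight of Numbers adapts the overwhelming-majority axiom of voting theory (Young 1975).

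Two recent results are also related. Neyman and Roughgarden (2021) axiomatize the pooling methods associated with proper scores, for coherent agents on a fixed partition. Heskes (2025) shows that the rho-tau divergences are the only losses with a clean bias–variance decomposition. That is close in spirit to Theorem 4(i), but it starts from a numerical loss and an identity between its values.

### 5.4 What has been assumed

The principles range over all finite agendas, and the proof uses large and artificial ones. They also treat a repeated credence as an additional voice, whoever supplies it. Someone who thinks that restating an opinion should never add to its weight will reject the framework. Finally, I have considered only unconditional credences.

## 6 Conclusion

Five principles make a method of repair the minimization of a unique convex additive divergence. Requiring that it can be carried out in stages makes the divergence a Bregman divergence, measured from coherence. What remains open in the case of Elena and Farid is the choice of generator. Coherence Preservation gives $(0.4,0.3,0.3)$, Conditionalization gives $(\frac13,\frac13,\frac13)$, and no method obeying the six principles satisfies both.

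## 7 Appendix: Proofs

In sections 7.1 and 7.2, the method is assumed to be standard. We first extend it to rational polytopes. We then find numbers that represent its behaviour on line segments. Finally, we show that its behaviour on segments determines the rest.

Write $x^N$ for the concatenation of $N$ copies of a vector $x$, and $\operatorname{ri}K$ for the relative interior of $K$.

### 7.1 From agendas to polytopes

Call $K\subseteq[0,1]^m$ *admissible* if it is a polytope with rational vertices that meets $(0,1)^m$. Then $\operatorname{ri}K\subseteq(0,1)^m$.

**Lemma 6.** *There is a map $F(K,c)\in K$, defined for admissible $K$, such that $F(\operatorname{conv}V,c)=\mathrm{Fix}(V,c)$ and the five principles hold for $F$, with admissible polytopes in place of the sets $\operatorname{conv}V$. If the method satisfies No Dilemmas, so does $F$.*

*Proof.* Put
$$V_N(K)=\Big\{(v_1,\dots,v_N)\in(\{0,1\}^m)^N:\ \tfrac1N\textstyle\sum_i v_i\in K\Big\}.$$
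Call $U\subseteq V_N(K)$ an *$N$-model* of $K$ if $x^N\in\operatorname{conv}U$ for every $x\in K$. A model is an agenda, because $K$ meets the open cube.

If $N$ is a common denominator for the vertices of $K$, then $V_N(K)$ is a model. For each vertex $x$ is the mean of the blocks of some member of $V_N(K)$, and averaging that member over all permutations of its blocks gives $x^N$.

Suppose $K$ has an $N$-model. By Neutrality, $\mathrm{Fix}(V_N(K),c^N)=p^N$ for some $p$. Taking the mean of the blocks shows that $p\in K$. By Stability, every $N$-model has this same output. If $U$ is an $N$-model, then the product $U^k$ is a $kN$-model. So by Separability, $p$ is the same for $N$ and $kN$, and hence does not depend on $N$. Define $F(K,c)=p$. An agenda $V$ is a 1-model of $\operatorname{conv}V$, so $F$ extends the method.

Conservatism and Neutrality carry over directly. Stability carries over because $K'\subseteq K$ implies $V_N(K')\subseteq V_N(K)$. Separability carries over because a product of $N$-models is, after reordering, an $N$-model of the product. For Weight of Numbers, take an $N$-model of $K$ and consider the $N$ copies of the entries in $S$. Restricting to them gives an $N$-model of $K_S$, and repeating them $n$ times gives an $N$-model of $K^{S,n}$.

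For No Dilemmas, it suffices to show that $p\in\operatorname{ri}K$ implies $p^N\in\operatorname{ri}\operatorname{conv}V_N(K)$. Taking the mean of the blocks is a linear map from $\operatorname{conv}V_N(K)$ onto $K$. So some relative interior point has mean $p$. The average of its block permutations is $p^N$, and is again a relative interior point. $\square$

**Lemma 7.** *If $K'\subseteq K$ are admissible and $K'$ contains a neighbourhood in $K$ of $p=F(K',c)$, then $F(K,c)=p$.*

*Proof.* Let
$$L=\Big\{(x_1,\dots,x_n)\in K^n:\ \tfrac1n\textstyle\sum_i x_i\in K'\Big\}.$$
By Neutrality, $F(L,c^n)=q^n$ for some $q\in K'$. This point lies in $(K')^n\subseteq L$. So Stability and Separability give $q=p$.

Let $K''$ be the intersection of $K$ with a small rational box that has $p$ in its interior. If the box is small enough and $n$ is large enough, then $K\times(K'')^{n-1}\subseteq L$. This product contains $p^n$, so by Stability its output is $p^n$. Separability gives $F(K,c)=p$. $\square$

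We use the following consequence.

> $(\ast)$ If $H$ is a rational closed half-space, $K\cap H$ is admissible, and $F(K,c)\notin H$, then $F(K\cap H,c)$ lies on the boundary $\partial H$.

In particular, by $(\ast)$ and Stability, the output on a rational subsegment of an admissible segment is the point of the subsegment nearest to the output on the whole segment.

### 7.2 Moves

A *step* is a triple $(a,x,u)$ with $a\in(0,1)$, $x\in(0,1)\cap\mathbb Q$ and $u\in\mathbb Q\setminus\{0\}$. Think of $a$ as an original credence, $x$ as a proposed replacement, and $u$ as a rate at which we might alter the proposal.

A *move* is a nonempty finite multiset of steps. We may write it as a triple of vectors $(c,x,u)$; by Neutrality the order does not matter. Write $A+B$ for multiset union, and $\bar A$ for $A$ with all its rates negated.

The line $x+tu$ meets the cube in an admissible segment. On that segment, with input $c$, the map $F$ returns some point $x+t^*u$. Call the move *accepted* if $t^*>0$, and *blocked* otherwise. For all small rational $\varepsilon>0$, the output on $[x,x+\varepsilon u]$ is $x+\varepsilon u$ if the move is accepted, and $x$ if it is blocked. If $A$ is accepted, $\bar A$ is blocked.

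**Lemma 8.**

*(i) A single step $(a,x,u)$ is accepted if and only if $u(a-x)>0$.*

*(ii) A sum of accepted moves is accepted, and a sum of blocked moves is blocked.*

*(iii) If $B$ is accepted and $A$ is any move, then for all large $n$, $A+nB$ is accepted and $A+n\bar B$ is blocked.*

*(iv) Let $u,v>0$ and $ku=lv$. The move consisting of $k$ copies of $(a,x,u)$ and $l$ copies of $(a,y,-v)$ is accepted if and only if $x<y$.*

*Proof.* (i) This is Conservatism on $[0,1]$.

(ii) Apply Separability to the product of the two short segments, using the same $\varepsilon$ for both. The output is one of the endpoints of the short segment for the sum. Now apply Stability.

(iii) Take the short segment for $A+B$, with parameter $0\le t\le\varepsilon$, and let $S$ be the entries belonging to $B$. The output on the restriction to $S$ is at $t=\varepsilon$. By Weight of Numbers, the output parameter for $A+nB$ tends to $\varepsilon$, and so is eventually positive. For the second claim, apply this to $\bar A$ and negate all the rates.

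(iv) Suppose $x\ge y$, and let
$$J=\{(s,t)\in[0,1]^2:\ s+t=x+y,\ s\ge x\}.$$
Without the constraint $s\ge x$, Neutrality would make the output for $(a,a)$ the point with $s=t$. So $F(J,(a,a))=(x,y)$.

Put $r=\max(k,l)$. Let $L\subseteq[0,1]^{2r}$ consist of the points $(s_1,t_1,\dots,s_r,t_r)$ with
$$s_i\ge x,\qquad t_i\le y,\qquad \sum_i(s_i+t_i)=r(x+y).$$
Give every entry the input $a$. By Neutrality, the output on $L$ has all the $s_i$ equal and all the $t_i$ equal. So it lies in $J^r\subseteq L$, and by Stability and Separability it is $(x,y)^r$.

Now $L$ contains a short segment, starting at this point, along which $k$ of the $s_i$ rise at rate $u$, $l$ of the $t_i$ fall at rate $v$, and the other entries stay fixed. By Stability, its output is its starting point. Removing the fixed entries by Separability shows that the move is blocked.

If $x<y$, choose a small rational $\varepsilon>0$ with $x+\varepsilon u<y-\varepsilon v$. The reversed move that starts from these values is blocked, by the case just proved. So $t^*\ge\varepsilon$. $\square$

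**Lemma 9.** *There is a real function $\ell$ on moves such that $\ell(A+B)=\ell(A)+\ell(B)$, and $\ell(A)<0$ if and only if $A$ is accepted. It is unique up to a positive factor.*

*Proof.* Let $E$ be the rational vector space with the steps as a basis. Let $C\subseteq E$ consist of the nonnegative rational combinations of blocked moves and of negatives, in $E$, of accepted moves.

Fix an accepted move $B$ and put $e=-B\in C$. Then $-e\notin C$. For otherwise, clearing denominators would make a nonempty sum of accepted moves equal to a sum of blocked moves, contrary to Lemma 8(ii).

Let $X$ be a step. By Lemma 8(iii), for large $n$ the vectors
$$ne-X,\qquad X+n\bar B,\qquad ne-\bar B$$
all lie in $C$. Hence so does $X+n^2e$. It follows that for each $X\in E$, both $te-X$ and $te+X$ lie in $C$ for all large rational $t$. Since $-e\notin C$, the function
$$s(X)=\inf\{t\in\mathbb Q:\ te-X\in C\}$$
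is finite. It is sublinear over $\mathbb Q$, and $s(\pm e)=\pm1$.

The Hahn–Banach theorem, whose proof applies unchanged over $\mathbb Q$, gives a $\mathbb Q$-linear $\ell:E\to\mathbb R$ with $\ell\le s$. Then $\ell(e)=1$ and $\ell\ge0$ on $C$. So $\ell$ is nonnegative on blocked moves and nonpositive on accepted ones.

Since $B+n\bar B$ is blocked for large $n$, we have $\ell(\bar B)>0$. If $A$ is accepted, then so is $\bar B+nA$ for large $n$, and therefore $\ell(A)<0$.

For uniqueness, normalize by $\ell(B)=-1$. For blocked $A$, we must have
$$\ell(A)=\inf\{n/k:\ kA+nB\text{ is accepted}\}.$$
For arbitrary $A$, both $\bar B$ and $A+n\bar B$ are blocked when $n$ is large, so $\ell(A)$ is determined too. $\square$

### 7.3 Proof of Theorem 1

**Constructing the divergence.** Suppose the method is standard, and put $\sigma(a,x,u)=\ell(a,x,u)/u$. By Lemma 8(iv), for rational $u,v>0$,
$$\sigma(a,x,u)<\sigma(a,y,-v)\quad\text{if and only if}\quad x<y.$$
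Using this both for $x<y$ and for equal values, we get
$$\sigma(a,x,u)\le\sigma(a,x,|u|)<\sigma(a,y,-|v|)\le\sigma(a,y,v)\tag{1}$$
for all $x<y$ and all nonzero rational $u,v$. Define
$$\psi(t,a)=\inf\{\sigma(a,y,1):\ y\in(t,1)\cap\mathbb Q\},\qquad d(x,a)=\int_a^x\psi(t,a)\,dt.$$
By (1), $\psi(\cdot,a)$ is finite and strictly increasing on $(0,1)$. By Lemma 8(i), it is negative below $a$ and positive above $a$. So $d$ defines a convex additive divergence $\mathfrak D$.

By (1) again, $\sigma(a,x,u)$ lies between the left and right derivatives of $d(\cdot,a)$ at $x$. Hence, for any move $(c,x,u)$, the number $\ell(c,x,u)$ is a subgradient at $t=0$ of the convex function $t\mapsto\mathfrak D(x+tu,c)$.

We now show that $F(K,c)$ minimizes $\Phi=\mathfrak D(\cdot,c)$ on every admissible $K$, by induction on the dimension of $K$. Dimension zero is trivial.

**Segments.** Remove any constant coordinates by Separability. Write the segment as $x+tu$ with $0\le t\le1$, and let the output be at $t_0$. For rational $t\in(0,1)$, the move $(c,x+tu,u)$ is accepted exactly when $t<t_0$. So $\Phi$ has a negative subgradient along the segment at every rational parameter in $(0,t_0)$, and a nonnegative one at every rational parameter in $(t_0,1)$. By convexity and continuity, its minimum is at $t_0$.

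**Higher dimensions.** Suppose $\dim K\ge2$. Let $q$ minimize $\Phi$ on $K$, and suppose that $p=F(K,c)\neq q$.

Choose a rational closed half-space $H_1$ that has $q$ in its interior and omits $p$. Its boundary strictly separates two points of $K$, and so meets $\operatorname{ri}K$. Thus $K\cap H_1$ and $K\cap\partial H_1$ are admissible, and the latter has smaller dimension. By $(\ast)$, Stability and the inductive hypothesis,
$$r_1=F(K\cap H_1,c)\ \text{ minimizes }\Phi\text{ on }K\cap\partial H_1.$$
We have $\Phi(q)<\Phi(r_1)<\infty$. The convex set
$$G=\{x\in K:\Phi(x)<\Phi(r_1)\}$$
contains $q$ and misses $\partial H_1$, so it lies in $H_1$.

The set $G$ is open in $K$, and $\dim K\ge2$. So $G$ contains a rational point $z\in\operatorname{ri}K$ that is not on the line through $p$ and $r_1$. The vectors $p-z$ and $r_1-z$ are linearly independent. Hence there is a rational closed half-space $H_2$ that has $z$ on its boundary, has $r_1$ in its interior, and omits $p$. As before,
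$$r_2=F(K\cap H_2,c)\ \text{ minimizes }\Phi\text{ on }K\cap\partial H_2.$$
So $\Phi(r_2)\le\Phi(z)<\Phi(r_1)$, and therefore $r_2\in H_1$.

The polytope $K\cap H_1\cap H_2$ is admissible, since it contains $z$. It also contains $r_1$ and $r_2$. By Stability, its output is both $r_1$ and $r_2$, which is impossible. So $p=q$.

**The converse.** A method that minimizes a convex additive divergence plainly satisfies the first four principles. For Weight of Numbers, write $\Phi=\Phi_S+\Phi_R$, where $R$ is the set of entries outside $S$. The $n$th output $p_n$ minimizes $n\Phi_S+\Phi_R$ on $\operatorname{conv}V$. So for every $z\in\operatorname{ri}\operatorname{conv}V$,
$$\Phi_S(p_n)\le\Phi_S(z)+\Phi_R(z)/n.$$
By continuity, every limit point of $(p_n)$ minimizes $\Phi_S$. Its restriction to $S$ is therefore $\mathrm{Fix}(V_S,c_S)$, and compactness gives convergence.

**Uniqueness.** Suppose the method minimizes $\mathfrak D$. By the definition of $F$, the point $F(K,c)$ then minimizes $\mathfrak D(\cdot,c)$ on each admissible $K$. So a move $(c,x,u)$ is accepted exactly when the one-sided derivative of $\mathfrak D(\cdot,c)$ at $x$ in direction $u$ is negative. This derivative is additive over steps. By Lemma 9, it is determined up to a single positive factor. The one-sided derivatives of $d(\cdot,a)$ at rational points, together with $d(a,a)=0$, determine $d$. $\square$

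From now on, $\psi(\cdot,a)$ is the right derivative of $d(\cdot,a)$, and $\ell$ is the one-sided directional derivative just described. Fix $b\in(0,1)$ and a rational $y\in(b,1)$. Both one-sided derivatives of $d(\cdot,b)$ at $y$ are positive, so the numbers $\ell(b,y,v)$, for nonzero rational $v$, are dense in $\mathbb R$. This gives a useful test.

> $(\ast\ast)$ If, for every nonzero rational $v$, $\alpha+\ell(b,y,v)\ge0$ exactly when $\beta+\ell(b,y,v)\ge0$, then $\alpha=\beta$.

### 7.4 Proof of Theorem 2

Suppose the method is standard and satisfies No Dilemmas. We first show that
$$p=F(K,c)\in\operatorname{ri}K\quad\Longrightarrow\quad\mathfrak D(\cdot,c)-\mathfrak D(\cdot,p)\text{ is constant on }\operatorname{ri}K.\tag{2}$$

On $K\times[0,1]$, the input $(c,b)$ has the output $(p,b)$, which is a relative interior point. Take a rational $x\in\operatorname{ri}K$, a rational direction $u$ parallel to $K$, and a nonzero rational $v$. By No Dilemmas, a short segment from $(x,y)$ in direction $(u,v)$ has the same output for $(c,b)$ as for $(p,b)$. That output is the starting point exactly when the directional derivative there is nonnegative.

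By $(\ast\ast)$, $\mathfrak D(\cdot,c)$ and $\mathfrak D(\cdot,p)$ therefore have the same derivative at $x$ in direction $u$. Being convex, they differ by a constant along every rational segment in $\operatorname{ri}K$. Density gives (2).

Apply (2) to
$$K=\{x\in[0,1]^3:\ x_1+x_2+x_3=\tfrac32\},\qquad c=(a,a,a).$$
By Neutrality, $p=(\frac12,\frac12,\frac12)$. So, with $f=d(\cdot,a)-d(\cdot,\frac12)$, the sum $f(x_1)+f(x_2)+f(x_3)$ is constant on $\operatorname{ri}K$.

Every number in $(0,1)$ is the first coordinate of some $x\in\operatorname{ri}K$. For $t$ near $x_1$ and small $h$, comparing two points with the same third coordinate gives
$$f(t+h)-f(t)=f(x_2)-f(x_2-h).$$
The right side does not depend on $t$. Since $f$ is continuous, it is locally affine, and hence affine on $(0,1)$.

Put $\varphi=d(\cdot,\frac12)$. Since $d(a,a)=0$, there is a number $g(a)$ with
$$d(x,a)=\varphi(x)-\varphi(a)-g(a)(x-a).$$
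Since $d\ge0$, $g(a)$ is a subgradient of $\varphi$ at $a$. So $g$ is strictly increasing.

Now apply (2) to the diagonal of the square, with input $(a,a')$. The output is $(e,e)$ for some $e$ between $a$ and $a'$, and (2) gives $g(a)+g(a')=2g(e)$. The range of $g$ is thus closed under midpoints, so its closure is an interval. Therefore $g$ has no jumps. It follows that $\varphi$ is continuously differentiable, with $\varphi'=g$.

Conversely, suppose the method minimizes an additive Bregman divergence. It is standard by Theorem 1. Suppose $p=\mathrm{Fix}(V,c)$ is open-minded. The functions $\mathfrak D(\cdot,c)$ and $\mathfrak D(\cdot,p)$ differ by an affine function with gradient $(\varphi'(p_j)-\varphi'(c_j))_j$. By the first-order condition at $p$, this gradient is orthogonal to the affine hull of $V$. So the two functions differ by a constant on $\operatorname{conv}V$, and have the same minimizer on $\operatorname{conv}W$ for every agenda $W\subseteq V$.

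The formula for $\mathrm{Agg}$ is the first-order condition for minimizing $\sum_k d(x,c_{kj})$. $\square$

### 7.5 Proof of Corollary 3

Let $p=\mathrm{Fix}(V,c)$. No $p_j$ is an endpoint near which $\varphi'$ is unbounded. Otherwise the derivative of $\mathfrak D(\cdot,c)$ from $p$ towards a relative interior point would be $-\infty$. So $\mathfrak I(v,p)$ is defined, and for each $v\in V$,
$$\mathfrak I(v,c)-\mathfrak I(v,p)=\mathfrak D(p,c)+\sum_j\big(\varphi'(p_j)-\varphi'(c_j)\big)(v_j-p_j)\ge\mathfrak D(p,c).$$
The inequality is the first-order condition at $p$. The right side is positive if $c$ is incoherent.

Now take any other $x$ for which $\mathfrak I$ is defined. Average $\mathfrak I(v,c)-\mathfrak I(v,x)$ over a distribution on $V$ with mean $p$. The result is $\mathfrak D(p,c)-\mathfrak D(p,x)$, which is less than $\mathfrak D(p,c)$. So $x$ guarantees a smaller gain. $\square$

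### 7.6 Proof of Theorem 4

We use a theorem of Aczél (1948; 1966, section 6.4). Suppose a binary operation $A$ on an interval is continuous, symmetric and strictly increasing in each argument, and satisfies $A(a,a)=a$ and the bisymmetry equation
$$A(A(a_1,a_2),A(a_3,a_4))=A(A(a_1,a_3),A(a_2,a_4)).$$
Then $A(a,a')=g^{-1}\big(\frac12(g(a)+g(a'))\big)$ for some continuous, strictly increasing $g$.

**(i)** Let $A(a,a')$ be the minimizer of $d(\cdot,a)+d(\cdot,a')$. For two agents, $\mathrm{Agg}$ applies $A$ to each proposition.

Assume Pool First. Applying it to the agendas $V_N(K)$ shows that $\mathfrak D(\cdot,c_1)+\mathfrak D(\cdot,c_2)$ and $\mathfrak D(\cdot,\mathrm{Agg}(c_1,c_2))$ have the same minimizer on every admissible $K$. Take $c_1=(a,b)$ and $c_2=(a',b)$, and let $K$ be a short segment from $(x,y)$ in direction $(1,v)$. By $(\ast\ast)$,
$$\psi(x,a)+\psi(x,a')=2\,\psi(x,A(a,a'))\tag{3}$$
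for rational $x$. By right-continuity, this holds for all $x\in(0,1)$.

The function $\psi(\cdot,a)$ determines $a$, since it changes sign there. So (3) shows that $A$ is bisymmetric and injective in each argument. It is also continuous and symmetric, and its value lies between its arguments. Hence it is strictly increasing in each argument, and Aczél's theorem supplies $g$.

For fixed $x$, (3) says that $s\mapsto\psi(x,g^{-1}(s))$ satisfies Jensen's equation. This function is positive for $s<g(x)$ and negative for $s>g(x)$. A solution of Jensen's equation on an open interval that is bounded above on a subinterval is affine (Bernstein and Doetsch 1915). So
$$\psi(x,a)=w(x)\big(g(x)-g(a)\big),\qquad w(x)>0.$$
Each $\psi(\cdot,a)$ is increasing, so $w$ has one-sided limits. Taking $a<x$ gives $w(x-)\le w(x)\le w(x+)$, and taking $a>x$ gives the reverse inequalities. Thus $w$ is continuous.

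Conversely, if $\psi$ has this form, then the average of the functions $\psi(\cdot,a_k)$ is $\psi(\cdot,e)$, where $g(e)$ is the average of the $g(a_k)$. So the two sides of Pool First minimize functions that agree up to a positive factor and an additive constant.

**(ii)** Let $p$ be open-minded on the three-cell partition. For a small $\lambda\neq0$, define $c$ by
$$g(c_j)=g(p_j)+\lambda/w(p_j).$$
Then $\psi(p_j,c_j)=-\lambda$ for each $j$, so $\mathrm{Fix}(V,c)=p$.

Let $r$ be coherent and close to $p$. By the intermediate value theorem, there is a small $\mu$ such that the $q$ defined by
$$g(q_j)=2g(r_j)-g(p_j)+\mu/w(r_j)$$
is coherent. Then $\psi(r_j,p_j)+\psi(r_j,q_j)=-\mu$ for each $j$, so $\mathrm{Joint}(V;p,q)=r$.

By Fix First, $\mathrm{Joint}(V;c,q)=r$ too. Subtracting the two first-order conditions shows that $\lambda w(r_j)/w(p_j)$ does not depend on $j$. Taking $r_3=p_3$ gives $w(r_1)=w(p_1)$ for all $r_1$ near $p_1$. So $w$ is locally constant, and hence constant. The divergence is then the Bregman divergence with $\varphi'=wg$. $\square$

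### 7.7 Proof of Theorem 5

Minimizing SED gives linear pooling, which preserves coherence. Minimizing GKL on a partition normalizes the credences, which gives Conditionalization. It remains to prove uniqueness. Given Theorem 2, this reduces to familiar functional equations; compare McConway (1981) and Pettigrew (2019). Write $g=\varphi'$.

**(i)** For $z\in(0,1)^2$, let $A(z)=g^{-1}\big(\frac12(g(z_1)+g(z_2))\big)$, and write $\mathbf 1=(1,1)$. Coherence Preservation says that
$$A(z)+A(z')+A(\mathbf 1-z-z')=1$$
whenever all three arguments lie in $(0,1)^2$.

Comparing the pair $z,z'$ with two copies of their midpoint shows that $A$ satisfies Jensen's equation on $(0,\frac12)^2$. Since $A$ is continuous and symmetric and $A(a,a)=a$, it is the arithmetic mean there. The identity $A(z)=1-2A\big(\frac12(\mathbf 1-z)\big)$ extends this to $(0,1)^2$. So $g$ is affine, and $\mathfrak D$ is a positive multiple of SED.

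**(ii)** Conditionalization and the first-order condition give, for $a+a'<1$,
$$g(a)-g(a')=g\Big(\frac a{a+a'}\Big)-g\Big(\frac{a'}{a+a'}\Big).\tag{4}$$
So for $a,a'<\frac12$ and $0<t\le1$, we have $g(ta)-g(a)=g(ta')-g(a')$. By continuity, $g(x)=\alpha\log x+\beta$ on $(0,\frac12]$, with $\alpha>0$. For $x>\frac12$, putting $a=x/2$ and $a'=(1-x)/2$ in (4) gives the same formula. So $\mathfrak D$ is a positive multiple of GKL. $\square$
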